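# PRIVATE AGGREGATION OF TEACHERS THAT AGREE ONLY ON EVENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hot PATE privately transfers every token that enough teachers support, however small its probability, and the number of teachers it needs does not grow with diversity. We ask what happens when teachers agree on *events*, that is, sets of responses, and possibly on no single response. We show that for every class $\mathcal H$ of events over a finite response space $V$, $O(\log|V|\log|\mathcal H|)$ supporting teachers suffice at constant privacy and accuracy parameters. The guarantee covers arbitrarily rare events, up to a small amount of missing mass that all events share. Voting cannot achieve this: for lines in a finite plane, every one-vote ensemble, however coordinated, needs $|V|^{\Omega(1)}$ teachers. We also show that diversity now has a price. For rectangles in $[X]^2$, it raises the ensemble size from about $\log^*X$ to a power of $\log X$. For a class of Littlestone dimension at most two, it raises the size from a constant to $\tilde\Omega(\log^{3/2}|V|)$, within a factor $\tilde O(\sqrt{\log|V|})$ of our upper bound.

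## 1 INTRODUCTION

In the PATE framework (Papernot et al., 2017), teachers are built from disjoint parts of a sensitive dataset, and their answers are combined under differential privacy (DP). Hot PATE (Cohen et al., 2023a) extends this to generative tasks, where teacher $i\in[n]$ holds a distribution $p^{(i)}$. Its central requirement is *diversity transfer*: if $c\ge\tau$ teachers give a token probability at least $q$, the aggregate must give it probability $\Omega(qc/n)$. Coordinating the teachers' votes achieves this with $\tau=O(\varepsilon^{-1}\log(1/\delta))$. Deterministic teachers would need the same threshold, so diversity comes for free.

This requirement recognizes agreement only on identical outputs. Consider teachers that generate synthetic medical records. Each record includes details specific to its teacher's data, so the supports are disjoint and nothing has to be transferred. Yet all teachers may give probability $10^{-6}$ to one combination of diagnosis, drug and age range, and similarly to a million other combinations. These probabilities are the knowledge we want the student to receive.

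If we knew which fields the teachers agree on, we could treat their joint value as a token. In general there are many overlapping candidates, and one output has to serve all of them. This leads to our question:

*Can a private ensemble transfer the probabilities of all widely supported events in a given class, and is diversity still free?*

**Overview** The answers are yes, up to a slack that we define below, and no. In Section 2 we extend diversity preservation to a class $\mathcal H$ of events and show that one-vote ensembles need polynomially many teachers (Theorem 1).

In Section 3 we introduce *committees*. A committee is a random group of teachers that replaces its members' distributions by the solution of a convex program. Disjoint committees produce nearly the same distribution, even when no two teachers share a response. In Section 4 we aggregate the committees privately and obtain our main result (Theorem 2).

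In Section 5 we prove lower bounds for all aggregators (Theorems 3 and 4). The table shows the ensemble size for transferring unanimously supported events, with constant $\varepsilon$ and slack, and with factors polylogarithmic in $1/\delta$ omitted.

| Events | Deterministic teachers | Diverse teachers |
|---|---|---|
| Single tokens | $O(1)$ | $O(1)$ (Hot PATE) |
| Rectangles in $[X]^2$ | $\tilde O(\log^*X)$ | $\tilde\Omega(\log^{1/2}X)$ and $O(\log^2X)$ |
| A class of Littlestone dimension $\le2$ | $O(1)$ | $\tilde\Omega(\log^{3/2}\lvert V\rvert)$ and $O(\log^2\lvert V\rvert)$ |

**Related work** Private query release approximates all events in a class to within an additive error (Blum et al., 2013; Hardt & Rothblum, 2010). The closest result of this kind is PREM (Ghazi et al., 2025), which achieves relative error plus an additive term $\mathrm{polylog}/n$ per event. That term makes the guarantee vacuous when $q\ll1/n$, which is the regime Hot PATE was designed for. Treating a teacher's whole distribution as one record does not help, because the logarithm of the record space is then linear in $|V|$. We release only a sample, as in Raskhodnikova et al. (2021).

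It is known that an algorithm whose output distributions on independent datasets are close in total variation can be made private (Ghazi et al., 2021; Bun et al., 2023; Kalavasis et al., 2023). Afzali et al. (2026) use a related aggregation for distribution learning. Section 4 follows this route, and our contribution is to create the closeness it requires. The convex program combines maximum-entropy estimation (Dudík et al., 2007) with softmax smoothing (Nesterov, 2005). Its analysis uses the familiar stability of regularized optimization.

The lower bounds of Section 5 adapt fingerprinting and the block composition of Bun et al. (2014), with the prior of Peter et al. (2024). The new step is to use diversity to hide a hard class inside an easy one.

## 2 DIVERSITY OVER EVENTS

Let $V$ be a finite set of responses and $\mathcal H$ a public class of nonempty subsets of $V$. An *aggregator* maps distributions $(p^{(i)})_{i\in[n]}$ on $V$ to a random element of $V\cup\{\perp\}$, whose law we denote by $P$. Privacy is with respect to replacing one teacher. Write

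$$\bar p=\frac1n\sum_i p^{(i)},\qquad c_{S,q}=\sum_i\mathbb 1\{p^{(i)}(S)\ge q\}.$$

Markov's inequality gives $q\,c_{S,q}/n\le\bar p(S)$.

**Definition 1** (Diversity preservation on a class). An aggregator *preserves diversity on $\mathcal H$* with threshold $\tau$ and slack $\alpha$ if, for every input, there is a nonnegative measure $R$ on $V$ with $R(V)\le\alpha$ such that every $S\in\mathcal H$ satisfies:

1. (Transfer) For all $q\in(0,1]$ with $c_{S,q}\ge\tau$, we have $P(S)+R(S)\ge q\,c_{S,q}/n$.
2. (Relevance) $P(S)\le\bar p(S)+\alpha$.

**Remark 1** (Slack). Hot PATE requires $P(S)\ge\beta q\,c_{S,q}/n$ for singletons. A guarantee of that form implies transfer with $R=(1-\beta)\bar p$. Our definition is weaker in that the missing mass need not be spread proportionally.

It is much stronger than additive error $\alpha$ per event, which permits always returning $\perp$ when events are rare. Suppose $\tau\le n$, the events $S_1,S_2,\ldots$ are disjoint, and every teacher gives $S_l$ probability at least $q_l$. Because one measure $R$ serves all events,

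$$P\Big(\bigcup_l S_l\Big)\ge\sum_l q_l-\alpha, \tag{1}$$

however small the $q_l$ are.

**Remark 2** (Relevance). The multiplicative condition $P(S)\le\gamma\bar p(S)$ of Hot PATE is unattainable for general classes. Let $\mathcal H$ consist of $V$ and the singletons, and let the teachers be distinct point masses. Transfer for $V$ forces a response with probability at least $1-\alpha$. Multiplicative relevance forces that response to be a teacher's point. Some point then has probability at least $(1-\alpha)/n$, and probability zero once its teacher is replaced. Hence $\delta\ge(1-\alpha)/n$.

All our lower bounds use the following convention. Fix any slack $\alpha<1$ and put $\theta=1-\alpha$. Call an algorithm on $n$ inputs *private* if it is $(1,c_\theta/n^2)$-DP, for a sufficiently small constant $c_\theta>0$. Say that an aggregator *transfers* $\mathcal H$ if it satisfies the transfer condition with $\tau=n$, the weakest nonvacuous threshold. Implied constants depend on $\theta$. By Remark 1, these bounds also apply to the original form of transfer with any constant $\beta>0$.

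A natural first attempt is to find a better way to coordinate votes. A *one-vote ensemble* draws data-independent randomness $\rho$. Each teacher selects a point of its support as a function of $\rho$ and its own distribution. The output is computed from $\rho$ and the votes, and need not be one of the votes. Both cold and hot PATE have this form.

**Theorem 1** (Votes do not suffice). *Let $Q$ be prime, $V=\mathbb F_Q^2$, and let $\mathcal H$ be the class of nonvertical lines. Every private one-vote ensemble that transfers $\mathcal H$ has $n=\Omega(|V|^{1/8})$.*

In the hard instance, the teachers agree on a family of parallel lines, but a single teacher cannot tell their direction. The proofs of this and all later statements are in Appendix A.

## 3 COMMITTEES

We let teachers pool their distributions in groups. The group average is of no use, because disjoint supports give disjoint averages. Instead, each group estimates how many teachers support each event. It then finds a distribution close to a public model that meets the resulting demands.

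Let $\pi$ be a public distribution with full support on $V$, and let $\kappa\ge1$ be a public parameter. Utility will require $\mathrm{KL}(\bar p\|\pi)\le\kappa$. This always holds for uniform $\pi$ and $\kappa=\max\{1,\ln|V|\}$.

For $\alpha,\varepsilon\in(0,1]$ and $\delta\in(0,1/e]$, set

$$\eta=\alpha/8,\qquad s=\lceil\varepsilon^{-1}\ln(1/\delta)\rceil,\qquad g=\lceil2s/\eta\rceil .$$

Here $g$ is the number of committees. We use a grid of probabilities and an index set of constraints,

$$\Gamma=\{e^{-\eta t}:t=0,1,\ldots,\lceil\eta^{-1}\ln(|\mathcal H|/\eta)\rceil\},\qquad J=(\mathcal H\times\Gamma)\sqcup\mathcal H ,$$

and set

$$k=\eta^{-1}\ln|J|,\qquad\tau=\lceil g\kappa k/\eta^3\rceil. \tag{2}$$

We assume $n\ge\tau$, since otherwise returning $\perp$ satisfies Definition 1. For a distribution $P$ on $V$, define the losses

$$\ell_{S,q}(P)=\ln\frac{c_{S,q}+\tau}{nP(S)/q+\tau},\qquad\ell_S(P)=P(S)-\bar p(S),$$

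and the objective

$$f(P)=\frac1k\ln\sum_{j\in J}e^{k\ell_j(P)}+\frac\eta\kappa\,\mathrm{KL}(P\|\pi). \tag{3}$$

The losses are convex, so $f$ is strictly convex. Its minimizer $P^\star$ is our target distribution.

**Lemma 1** (The target preserves diversity). *If $\mathrm{KL}(\bar p\|\pi)\le\kappa$, then $P^\star$ satisfies transfer with threshold $\tau$ and slack $6\eta$, and $P^\star(S)\le\bar p(S)+2\eta$ for all $S\in\mathcal H$.*

The target appears only in the analysis. Each committee solves its own version of (3).

---

**Algorithm 1:** Committees

**Input:** Teacher distributions $(p^{(i)})_{i\in[n]}$

1. Assign each teacher independently and uniformly to one of $A_1,\ldots,A_g$.
2. For each $a\in[g]$, form $\hat f_a$ from (3) by the substitutions
$$c_{S,q}\leftarrow g\sum_{i\in A_a}\mathbb 1\{p^{(i)}(S)\ge q\},\qquad\bar p(S)\leftarrow\frac gn\sum_{i\in A_a}p^{(i)}(S).$$
3. **Return** the minimizers $\hat P_a=\arg\min_P\hat f_a(P)$, for $a\in[g]$.

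---

**Lemma 2** (Committees agree). *For every input and every $a\in[g]$, $\mathbb E\,\mathrm{KL}(\hat P_a\|P^\star)\le\eta^2$. In particular, $\mathbb E\,\mathrm{TV}(\hat P_a,P^\star)\le\eta$.*

The loss $\ell_{S,q}$ is very steep in $P$ when $q$ is small, so an analysis through Lipschitz constants would pay a factor $1/q$. The logarithm avoids this cost. Sampling a committee shifts each loss by an amount that does not depend on $P$, and the size of this shift is bounded independently of $q$.

## 4 PRIVATE AGGREGATION OF COMMITTEES

The committees agree on individual responses, and each teacher affects only one committee. We are therefore back in the setting of Hot PATE. We use the following token-level rule, which loses little mass when its inputs are close.

---

**Algorithm 2:** TrimAndSample

**Input:** Distributions $\hat P_1,\ldots,\hat P_g$

1. Draw a secret $t\in\{s,\ldots,2s\}$ with probability proportional to $e^{\varepsilon t}$.
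2. For each $x\in V$, delete the $t$ largest of $\hat P_1(x),\ldots,\hat P_g(x)$. Let $F_t(x)$ be the sum of the remaining values, divided by $g$.
3. **Return** $x$ with probability $F_t(x)$, and $\perp$ with probability $1-F_t(V)$.

---

**Lemma 3** (Trimming). *Algorithm 2 is $(\varepsilon,\delta)$-DP with respect to replacing one input. Its output law $M$ satisfies $M\le\frac1g\sum_a\hat P_a$ on $V$, and*

$$\sum_{x\in V}\big(P^\star(x)-M(x)\big)_+\le\eta+\frac1g\sum_a\mathrm{TV}(\hat P_a,P^\star).$$

**Theorem 2** (Main result). *Algorithm 1 followed by Algorithm 2 is $(\varepsilon,\delta)$-DP on all inputs. On inputs with $\mathrm{KL}(\bar p\|\pi)\le\kappa$, it preserves diversity on $\mathcal H$ with slack $\alpha$ and threshold*

$$\tau=O\!\left(\frac{\kappa\,\log(2|\mathcal H|/\alpha)\,\log(1/\delta)}{\varepsilon\,\alpha^5}\right).$$

*With uniform $\pi$, this holds on all inputs with $\kappa=\max\{1,\ln|V|\}$.*

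The threshold does not depend on $n$, so the theorem covers heterogeneous ensembles ($\tau\ll n$) as well as homogeneous ones. When the teachers are prompted versions of a public model, that model can serve as $\pi$. The size of the response space then plays no role in the bound beyond its effect on $\kappa$.

For the records of Section 1, take $V=\Sigma^d$, and let $\mathcal H$ contain every cell of every $w$-way marginal table. At constant privacy and slack, $O(dw\log|\Sigma|\log(d|\Sigma|))$ teachers suffice. By (1), on every set of $w$ fields whose joint law the teachers share, the output reproduces that law to within total variation $\alpha$. The aggregator does not need to know which sets these are.

## 5 THE PRICE OF DIVERSITY

For tokens, the threshold of Hot PATE is independent of $|V|$. One might hope for the same whenever $\mathcal H$ is easy for deterministic teachers. We show that this fails.

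For deterministic teachers, transfer with $\tau=n$ asks for a simple object. A *$\theta$-selector* for a class takes $n$ points and returns a point or $\perp$. For each event that contains all the inputs, the output must lie in that event with probability at least $\theta$.

We start from a class that is hard for selectors. Let $b=\lceil8/\theta\rceil$ and $U=[N]\times\mathbb Z_b^T$. The class $\mathcal G_{N,T}$ consists of the nonempty sets

$$G_{j,h}=\{(t,z)\in U:z_j\in h(t)\},$$

where $j\in[T]$ and each $h(t)$ is empty, a singleton, or all of $\mathbb Z_b$.

**Lemma 4** (Fingerprinting). *For $1\le N\le T$ and sufficiently large $T$, every private $\theta$-selector for $\mathcal G_{N,T}$ has $n=\Omega(N\sqrt T/\log T)$.*

Both reductions below replace a point of $U$ by a distribution. A complicated event becomes a disjoint union of many simple, rare events, and (1) forces the aggregator to transfer that union.

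### 5.1 RECTANGLES

Axis-parallel rectangles in $[X]^2$ have a private $0.99$-selector with $n=\tilde O(\log^*X)$. It runs the interior point algorithm of Cohen et al. (2023b) on each coordinate. For constant $\varepsilon$ and constant failure probability, that algorithm returns a value between its smallest and largest inputs using $\tilde O(\log^*X)\cdot\mathrm{polylog}(1/\delta)$ points.

**Theorem 3** (Rectangles). *Every private aggregator that transfers the axis-parallel rectangles in $[X]^2$ has $n=\Omega(\sqrt{\log X}/\log\log X)$.*

The hard teachers are uniform on digit-shifted van der Corput sets, a classical construction in discrepancy theory (see Matoušek, 1999).

### 5.2 CLASSES OF LITTLESTONE DIMENSION TWO

Finite Littlestone dimension characterizes private learnability (Alon et al., 2022). Consider a class in which any two events share at most one point. Two positive examples determine an event, so the Littlestone dimension is at most two.

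Such a class has a $(1,\delta)$-DP $0.99$-selector with $n=O(\log(1/\delta))$, by standard stability-based methods (Vadhan, 2017). First run a stability-based histogram, and return an input point if one is released. This succeeds when some point accounts for half of the inputs. Otherwise, an event containing all the inputs contains over $n/2$ more of them than any other event does. Select it by propose-test-release and return a fixed point of it.

**Theorem 4** (Learnability does not imply transfer). *For every sufficiently large $d$ there is a class $\mathcal H$ on a set $V$, with $\log|V|=\Theta(d)$ and $\log|\mathcal H|=\Theta(d)$, in which any two events share at most one point, and for which every private aggregator that transfers $\mathcal H$ has $n=\Omega(d^{3/2}/\log d)$.*

Theorem 2 gives $O(d^2\log(1/\delta))$ for this class. The disjoint union of these classes over all $d$ still has Littlestone dimension at most two. It is therefore privately learnable, yet no private ensemble of any finite size transfers it.

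## CONCLUSION

Teachers can privately transfer rare events without sharing any response, and polylogarithmically many teachers suffice for every finite class. Unlike the case of tokens, this cannot be done with one vote per teacher, and it can require far more teachers than the deterministic problem.

Three issues remain open. We do not know whether the shared slack in Theorem 2 can be replaced by a constant factor on every individual event. Our worst-case bounds differ by about $\sqrt{\log|V|}$. Finally, the committee programs have $|V|$ variables, so an efficient implementation for long responses needs further ideas.

## A PROOFS

*Proof of Theorem 1.* For $a\in\mathbb F_Q$ let $\phi_a(u,w)=w-au$, whose level sets are the lines of slope $a$. Two distinct points have the same image under $\phi_a$ for at most one $a$. For $a\ne a'$, the pair $(\phi_a,\phi_{a'})$ is a bijection of $\mathbb F_Q^2$.

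Let $r=\lceil\sqrt Q\rceil$. Draw $a\in\mathbb F_Q$, $v\in\mathbb F_Q^r$ and permutations $\sigma_1,\ldots,\sigma_n$ of $[r]$, all independently and uniformly. Teacher $i$ is uniform on a list $X_i\in V^r$ whose $l$th entry is an independent uniform point of the line $\phi_a=v_{\sigma_i(l)}$. All teachers induce the same law of $\phi_a$. By (1), the output $z$ satisfies

$$\Pr[\phi_a(z)\in\{v_1,\ldots,v_r\}]\ge\theta. \tag{4}$$

If the aggregator is run with $X_i$ resampled, its output lies in the original list with probability at most $r/Q$. By privacy, $z$ is therefore one of the votes with probability at most $n(er/Q+\delta)$.

It remains to bound the probability that the event in (4) occurs and $z$ is not a vote. Fix $\rho$ and the aggregator's coins. Then $z$ is a function of the votes. The vote $y_i$ and its first position $l_i$ in $X_i$ are functions of $X_i$.

For teacher $i$, let $\chi_{l,y}(X_{-l})$ indicate that position $l$ is chosen from the list with $l$th entry $y$ and other entries $X_{-l}$. Let $w_{l,y}$ be its mean for uniform $X_{-l}\in V^{r-1}$. Then $\nu_i(l,y)=w_{l,y}/Q^2$ is a probability distribution. Given $a$, $v$ and the permutations, the pairs $(l_i,y_i)$ are independent, with laws

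$$L_i(l,y)=\frac1Q\,\mathbb 1\{\phi_a(y)=v_{\sigma_i(l)}\}\;\mathbb E\big[\chi_{l,y}\,\big|\,\phi_a(X_{-l})=(v_{\sigma_i(l')})_{l'\ne l}\big].$$

We compare $L_i$ with

$$K_i(l,y)=Q\,\mathbb 1\{\phi_a(y)=v_{\sigma_i(l)}\}\,\nu_i(l,y).$$

For uniform $X_{-l}$, the $Q$ vectors $\phi_a(X_{-l})$ are pairwise independent. Bessel's inequality gives $\sum_a\mathrm{Var}\big(\mathbb E[\chi_{l,y}\mid\phi_a(X_{-l})]\big)\le w_{l,y}$. Averaging over $a$ and $v$ and applying Cauchy–Schwarz twice,

$$\mathbb E\|L_i-K_i\|_1\le\sum_{l,y}Q^{-2}\sqrt{w_{l,y}/Q}\le\sqrt{r/Q}.$$

So replacing every $L_i$ by $\min\{L_i,K_i\}$ discards total mass at most $n\sqrt{r/Q}$. We split the remaining mass into two cases.

First suppose $\sigma_i(l_i)=\sigma_{i'}(l_{i'})$ for some $i\ne i'$. Bound these two factors by $K_i,K_{i'}$ and the others by their true laws. The mass for this pair is at most

$$\frac1r\sum_{l,y,l',y'}\nu_i(l,y)\,\nu_{i'}(l',y')\,Q\Pr_a[\phi_a(y)=\phi_a(y')]\le\frac1r\Big(1+Q\cdot\frac r{Q^2}\Big)\le\frac2r ,$$

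where the two terms correspond to $y\ne y'$ and $y=y'$. All pairs together contribute at most $n^2/r$.

Otherwise the indices $\sigma_i(l_i)$ are distinct, and we bound every factor by $K_i$. Fix the votes, positions and permutations. The weight $\prod_iQ\,\mathbb 1\{\phi_a(y_i)=v_{\sigma_i(l_i)}\}$ has mean one over $v$ for each $a$. Under this weight, $n$ entries of $v$ equal the values $\phi_a(y_i)$, while $a$ and the other entries remain independent and uniform. If $z$ is not a vote, $\phi_a(z)$ equals any given entry with probability at most $1/Q$. This case contributes at most $r/Q$.

Altogether,

$$\theta\le n(er/Q+\delta)+n\sqrt{r/Q}+n^2/r+r/Q .$$

Since $n\delta\le c_\theta\le\theta/2$, it follows that $n=\Omega(Q^{1/4})$. □

*Proof of Lemma 1.* By Markov's inequality every loss is nonpositive at $\bar p$. Hence

$$\max_j\ell_j(P^\star)\le f(P^\star)\le f(\bar p)\le\frac{\ln|J|}k+\eta=2\eta .$$

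This proves the upper bound on $P^\star(S)$. For $q\in\Gamma$ and $c=c_{S,q}\ge\tau$, it gives

$$nP^\star(S)/q\ge e^{-2\eta}(c+\tau)-\tau\ge(1-4\eta)c .$$

Any $q\ge\eta/|\mathcal H|$ can be rounded down to $\Gamma$. This multiplies $q$ by at least $e^{-\eta}$ and does not decrease the count. So $P^\star(S)\ge(1-5\eta)\,q\,c_{S,q}/n$ for such $q$ whenever $c_{S,q}\ge\tau$.

Let $R$ be $5\eta\bar p$ plus an atom of mass $\eta/|\mathcal H|$ at one point of each event. The first part covers the shortfall above, and the atoms cover all smaller $q$. The total mass is $6\eta$. □

*Proof of Lemma 2.* The committee's losses are $\ell_j(P)+\xi_j$, where the random shifts $\xi_j$ do not depend on $P$. Let $\mu$ be the distribution on $J$ with $\mu_j\propto e^{k\ell_j(P^\star)}$. It does not depend on the assignment of teachers to committees. Writing $H$ for entropy, put

$$\Phi(P)=\sum_j\mu_j\ell_j(P)+\frac{H(\mu)}k+\frac\eta\kappa\,\mathrm{KL}(P\|\pi).$$

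The losses are smooth on the closed simplex, and $x\ln x$ has slope $-\infty$ at zero, so $P^\star$ has full support. The functions $\Phi$ and $f$ have the same value and gradient at $P^\star$, and this gradient vanishes along the simplex. The losses are convex, and the Bregman divergence of $\mathrm{KL}(\cdot\|\pi)$ is KL itself. Therefore

$$\Phi(P)\ge f(P^\star)+\frac\eta\kappa\,\mathrm{KL}(P\|P^\star).$$

The Gibbs variational inequality gives $\hat f_a(P)\ge\Phi(P)+\sum_j\mu_j\xi_j$. By the definition of $\mu$, we also have $\hat f_a(P^\star)=f(P^\star)+\frac1k\ln\sum_j\mu_je^{k\xi_j}$. Since $\hat f_a(\hat P_a)\le\hat f_a(P^\star)$,

$$\frac\eta\kappa\,\mathrm{KL}(\hat P_a\|P^\star)\le\frac1k\ln\sum_j\mu_je^{k\xi_j}-\sum_j\mu_j\xi_j. \tag{5}$$

We claim that every $j\in J$ satisfies

$$\mathbb Ee^{k\xi_j}\le e^{k^2g/(2\tau)},\qquad-\mathbb E\xi_j\le g/\tau. \tag{6}$$

For $j=S$, we have $\xi_j=\sum_i(\mathbb EW_i-W_i)$ with independent $W_i=(g/n)\,p^{(i)}(S)\,\mathbb 1\{i\in A_a\}\ge0$. Its mean is zero. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$,

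$$\mathbb Ee^{k\xi_j}\le\exp\Big(\frac{k^2}2\sum_i\mathbb EW_i^2\Big)\le e^{k^2g/(2n)} .$$

This gives (6), because $n\ge\tau$.

For $j=(S,q)$, write $c=c_{S,q}$. If $c=0$ then $\xi_j=0$, so assume $c\ge1$. Then $e^{\xi_j}=(gB+\tau)/(c+\tau)$ with $B\sim\mathrm{Bin}(c,1/g)$. Put $\lambda=kg/(c+\tau)\le1$. Using $1+x\le e^x$,

$$\mathbb Ee^{k\xi_j}\le\mathbb Ee^{\lambda(B-c/g)}\le e^{(c/g)(e^\lambda-1-\lambda)}\le e^{c\lambda^2/g}\le e^{k^2g/(4\tau)} .$$

For the second inequality in (6), let $\psi(x)=1/(gx+\tau)$ and $B'\sim\mathrm{Bin}(c-1,1/g)$. Since $\psi$ is decreasing,

$$\mathbb E[gB\,\psi(B)]=c\,\mathbb E\psi(B'+1)\ge c\,\mathbb E\psi(B+1)\ge\frac{c\,\mathbb E\psi(B)}{1+g/\tau}.$$

Adding $\tau\,\mathbb E\psi(B)$ shows that $1\ge(c+\tau)\,\mathbb E\psi(B)/(1+g/\tau)$. That is, $\mathbb Ee^{-\xi_j}\le1+g/\tau$, and Jensen's inequality completes the proof of (6).

Now take expectations in (5). By Jensen's inequality, (6), $k\ge2$ and (2),

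$$\mathbb E\,\mathrm{KL}(\hat P_a\|P^\star)\le\frac\kappa\eta\Big(\frac{kg}{2\tau}+\frac g\tau\Big)\le\frac{\kappa kg}{\eta\tau}\le\eta^2 .$$

Pinsker's inequality gives the bound on total variation. □

*Proof of Lemma 3.* Deleting the $t$ largest values leaves no more than deleting any set of at most $t$ values does. In particular, $F_t\le\frac1g\sum_a\hat P_a$ and $F_t(V)\le1-t/g$.

Let primes refer to an input in which $\hat P_a$ is replaced. Deleting index $a$ together with the indices deleted in $F'_{t-1}(x)$ shows that $F_t(x)\le F'_{t-1}(x)$. So for $O\subseteq V$,

$$M(O)\le\Pr[t=s]+e^\varepsilon M'(O)\le\delta+e^\varepsilon M'(O).$$

Also $F'_t(x)\le F_t(x)+\hat P'_a(x)/g$. Since $t\ge s\ge1/\varepsilon$,

$$1-F_t(V)\le1-F'_t(V)+\frac1g\le\Big(1+\frac1t\Big)\big(1-F'_t(V)\big)\le e^\varepsilon\big(1-F'_t(V)\big).$$

Thus $M(\perp)\le e^\varepsilon M'(\perp)$, which proves privacy.

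Each of the $g-t$ surviving values at $x$ is at least $P^\star(x)-(P^\star(x)-\hat P_a(x))_+$. As $t/g\le\eta$,

$$F_t(x)\ge(1-\eta)P^\star(x)-\frac1g\sum_a\big(P^\star(x)-\hat P_a(x)\big)_+ .$$

Averaging over $t$ and summing the shortfall over $x$ proves the last claim. □

*Proof of Theorem 2.* The assignment to committees is independent of the data. For each assignment, replacing a teacher changes only one $\hat P_a$. Privacy follows from Lemma 3.

The output law is $P=\mathbb EM$, averaged over assignments. By convexity and Lemmas 2 and 3, the measure $(P^\star-P)_+$ has mass at most $2\eta$. Adding it to the measure from Lemma 1 gives transfer with slack $8\eta=\alpha$. For relevance,

$$P(S)\le\frac1g\sum_a\mathbb E\hat P_a(S)\le P^\star(S)+\eta\le\bar p(S)+3\eta .$$

Finally $\ln|J|=O(\log(2|\mathcal H|/\alpha))$, so (2) gives the stated threshold. □

*Proof of Lemma 4.* Call the first coordinate of a point its *block*. Let $N'=\min\{n,N\}$ and $m=\lceil n/N'\rceil$. A selector keeps its guarantees if we give it additional points that it ignores. We may therefore give it $mN'\le2n$ points, with $m$ in each of the first $N'$ blocks. Put $A=(8/\theta)\ln(2en)$.

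Independently for each $t\le N'$ and $j\le T$, draw symbols $u_{tj},v_{tj}$ uniformly from $\mathbb Z_b$ and $\lambda_{tj}$ uniformly from $[-A,A]$. Let $\omega_{tj}=1/(1+e^{-\lambda_{tj}})$. For each point $i$ in block $t$, draw $B_{ij}\sim\mathrm{Ber}(\omega_{tj})$. Its $j$th symbol is $u_{tj}$ if $B_{ij}=1$ and $v_{tj}$ otherwise. Denote an output other than $\perp$ by $(\hat t,z)$.

Let $E_{tj}$ be the event that the $m$ bits at $(t,j)$ are all equal. Given $\lambda_{tj}=\lambda$, it fails with probability at most $\min\{1,me^{-|\lambda|}\}$. Hence

$$\Pr[\neg E_{tj}]\le\frac{1+\ln m}A\le\frac\theta8,\qquad\text{and also}\qquad N'me^{-A}\le\frac\theta8. \tag{7}$$

By Hoeffding's maximal inequality and $N\le T$, for large $T$ we have

$$\mathbb E\max_t\#\{j:\neg E_{tj}\}\le\theta T/8+\sqrt{T\ln(2N)}\le\theta T/4 .$$

Let $h_j(t)$ be the singleton of the common symbol if $E_{tj}$ holds, $\mathbb Z_b$ if it fails, and empty for $t>N'$. Every input lies in $G_{j,h_j}$, so the output lies there with probability at least $\theta$. Define $a_{tj}=\Pr[\hat t=t,\ z_j\in h_j(t)\mid E_{tj}]$. Summing over $j$ and subtracting the columns where $E_{\hat tj}$ fails gives

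$$\sum_{t,j}a_{tj}\ge3\theta T/4 .$$

Let $Z_{tj}=\mathbb 1\{\hat t=t,\ z_j=u_{tj}\}$ and $\varphi_{tj}(\lambda)=\mathbb E[Z_{tj}\mid\lambda_{tj}=\lambda]$. The input has the same law whether the bits at $(t,j)$ are all ones or all zeros, and this law does not depend on $\lambda_{tj}$. Given all ones, $Z_{tj}$ has mean $a_{tj}$. Given all zeros, $u_{tj}$ is independent of the input, so the mean is $\Pr[\hat t=t\mid E_{tj}]/b\le2\Pr[\hat t=t]/b$. Thus

$$\varphi_{tj}(A)-\varphi_{tj}(-A)\ge a_{tj}-2\Pr[\hat t=t]/b-2me^{-A}.$$

By (7) and $b\ge8/\theta$, these differences sum to at least $\theta T/4$.

For a point $i$ in block $t$, define the score $Y_i=\sum_jZ_{tj}(B_{ij}-\omega_{tj})$. Differentiating the law of the bits gives

$$\varphi'_{tj}(\lambda)=\mathbb E\Big[Z_{tj}\sum_{i\text{ in block }t}(B_{ij}-\omega_{tj})\,\Big|\,\lambda_{tj}=\lambda\Big].$$

Averaging over $\lambda\in[-A,A]$ and summing over $t$ and $j$,

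$$\sum_i\mathbb EY_i\ge\frac{\theta T}{8A}. \tag{8}$$

Now run the selector with the bits of point $i$ resampled, and compute a score $Y'_i$ from its output and the original bits. Given the parameters $u,v,\lambda$, those bits are independent of that output. So $\mathbb EY'_i=0$ and $\mathbb E|Y'_i|\le\Pr[\hat t=t]\sqrt T/2$. Both scores have absolute value at most $T$. Applying privacy to their positive and negative parts,

$$\mathbb EY_i\le\frac{e-e^{-1}}2\,\mathbb E|Y'_i|+2\delta T\le\Pr[\hat t=t]\sqrt T+2\delta T .$$

Summing over $i$ and comparing with (8) gives $\theta/(8A)\le m/\sqrt T+4n\delta$. For small $c_\theta$, the last term is at most $\theta/(16A)$. Hence $m\ln(2en)=\Omega(\sqrt T)$.

If $n\le N\le T$, then $m=1$, which is impossible for large $T$. So $n>N$ and $m\le2n/N$, which yields $n=\Omega(N\sqrt T/\log T)$. □

*Proof of Theorem 3.* Let $T=\lfloor\log_bX\rfloor$. Identify the first $b^T$ positions on each axis with $\mathbb Z_b^T$ in lexicographic order. On this subgrid define

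$$\mathrm{key}(x,y)=(y_{T+1-j}-x_j)_{j\in[T]}\in\mathbb Z_b^T .$$

Given points $z^{(1)},\ldots,z^{(n)}\in\mathbb Z_b^T$, let teacher $i$ be uniform on the $b^T$ pairs with key $z^{(i)}$. Run the aggregator and return the key of its output, or $\perp$ if the output is not in the subgrid. This algorithm is private. We show that it is a $\theta$-selector for $\mathcal G_{1,T}$.

The event $\mathbb Z_b^T$ corresponds to the whole subgrid, which is a rectangle, so (1) applies to it. Next suppose $z^{(i)}_j=v$ for all $i$. Fix the first $j$ digits of $x$ and the first $T+1-j$ digits of $y$, subject to $y_{T+1-j}-x_j=v$. These choices partition $\{\mathrm{key}_j=v\}$ into $b^T$ rectangles.

Each such rectangle contains exactly one pair with key $z^{(i)}$. Indeed, the fixed digits of $y$ determine $x_{j+1},\ldots,x_T$, and $x$ then determines $y$. So every teacher gives each rectangle probability $b^{-T}$. By (1), the returned key has $j$th digit $v$ with probability at least $\theta$. Lemma 4 with $N=1$ completes the proof. □

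*Proof of Theorem 4.* Let $\mathcal G=\mathcal G_{d,d}$, so that $|U|=db^d$ and $|\mathcal G|\le d(b+2)^d$. Choose a prime $Q$ between $\max\{|U|,|\mathcal G|\}$ and twice that number. Identify $U$ with a subset of $\mathbb F_Q$, and give the events $G\in\mathcal G$ distinct slopes $a_G\in\mathbb F_Q$. Let $V=U\times\mathbb F_Q$, and let $\mathcal H$ consist of the sets

$$S_{G,v}=\{(u,\,a_Gu+v):u\in G\},\qquad G\in\mathcal G,\ v\in\mathbb F_Q .$$

Distinct events lie on distinct lines, so they share at most one point. Both $|V|$ and $|\mathcal H|$ lie between $Q$ and $Q^2$, and $\log Q=\Theta(d)$.

Given $u_1,\ldots,u_n\in U$, let teacher $i$ be uniform on $\{u_i\}\times\mathbb F_Q$. If $G$ contains every $u_i$, then every teacher gives each $S_{G,v}$ probability $1/Q$. These $Q$ events partition $G\times\mathbb F_Q$. By (1), the first coordinate of the aggregator's output lies in $G$ with probability at least $\theta$. This is a private $\theta$-selector for $\mathcal G_{d,d}$, and Lemma 4 gives $n=\Omega(d^{3/2}/\log d)$. □
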